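# ON THE OVERRELAXATION THRESHOLDS OF ASYNCHRONOUS NESTED BLOCK MULTISPLITTING METHODS FOR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the inner sweeps of an asynchronous nested multisplitting method can be overrelaxed when every processor updates whole diagonal blocks, and the delays and inner iteration numbers are arbitrary. For symmetric diagonal blocks satisfying a norm condition, a sharp two-parameter threshold is obtained. For H-matrices in which every unknown lies on a positive two-cycle within its block, the known bound $2/(1+\rho)$ is replaced by one that does not tend to 1 as $\rho\to1$. For the five-point Laplacian partitioned into grid lines, convergence for all meshes and all assignments of lines to processors holds exactly up to $\omega=4-2\sqrt2$ with naturally ordered lines, and exactly up to $\omega=8-4\sqrt3$ with odd-even ordered lines.

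*Key words:* Asynchronous iteration, Nested multisplitting, Overrelaxation, H-matrix, Convergence domain.

## 1. Introduction

Multisplitting methods for the linear system

$$Ax=b,\qquad A\in L(R^n)\ \text{nonsingular},\tag{1.1}$$

originate with O'Leary and White [2]. Their asynchronous two-stage and relaxed forms are studied in [1] and [4]–[6]. Let $D=\mathrm{diag}(A)$, $B=I-D^{-1}A$ and $\rho=\rho(|B|)$. For H-matrices and suitably compatible splittings, Bai, Wang and Evans [1, Theorem 5.2] proved that the asynchronous nested AOR method converges, for arbitrary inner iteration numbers, if

$$0\le r\le\omega,\qquad 0<\omega<2/(1+\rho).\tag{1.2}$$

For pointwise chaotic relaxation this bound on $\omega$ is necessary, by the theorem of Chazan and Miranker [3]. It leaves almost no room for overrelaxation when $\rho$ is near 1, and a similar restriction appears for second order Richardson iterations [7]. The analyses of positive definite systems in [8] and [9] admit other ranges, but they assume random updates and bounded delays.

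For the test problem of [1], the bound (1.2) is about $1.0004$. Yet all the SOR runs reported there converge up to $\omega=1.3$. This suggests a question: is any fixed amount of overrelaxation safe under *every* schedule, and if so, how much?

We answer it for multisplittings that conform to a block partition of $A$, as the one tested in [1] does. Theorem 4.1 treats symmetric diagonal blocks under a norm condition. Its threshold joins the Chazan–Miranker bound to the Ostrowski–Reich bound 2, and is sharp for all admissible values of its two parameters. Theorem 4.2 enlarges (1.2) in terms of the two-cycles inside the blocks, and is sharp for SOR as $\rho\to1$. Theorem 6.1 gives the exact mesh-independent thresholds of the test problem over all assignments of grid lines to processors. They differ for two consistent orderings of the lines. None of this conflicts with [3], where the components of a single block may be read at different times.

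We use the following notions from [1]. A two-level multisplitting $(M_i:D_i-L_i,U_i;N_i;E_i)$, $i=1,\dots,\alpha$, consists of splittings $A=M_i-N_i$ and $M_i=D_i-L_i-U_i$, and of nonnegative diagonal matrices $E_i$ with sum $I$. Here $M_i$ and $D_i=\mathrm{diag}(M_i)$ are nonsingular, and $L_i$ is strictly lower triangular. A *schedule* consists of nonempty sets $J(p)\subseteq\{1,\dots,\alpha\}$ and integers $0\le s_i(p)\le p$, such that every $i$ lies in infinitely many $J(p)$ and $s_i(p)\to\infty$. The sequences $s_i(p)$ need not be monotone.

## 2. Asynchronous Nested Block Multisplitting Methods

**METHOD** ([1, Method II]): For $i\in J(p)$, put $x^{i,p,0}=x^{s_i(p)}$ and perform $m_{i,p}\ge1$ sweeps

$$(D_i-rL_i)x^{i,p,m+1}=[(1-\omega)D_i+(\omega-r)L_i+\omega U_i]x^{i,p,m}+\omega(N_ix^{s_i(p)}+b).$$

Then set

$$x^{p+1}=\sum_{i\in J(p)}E_ix^{i,p,m_{i,p}}+\sum_{i\notin J(p)}E_ix^p.$$

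This is the ANMM-AOR method, and for $r=\omega$ the ANMM-SOR method. We call it *totally convergent* if $x^p\to A^{-1}b$ for all starting vectors, all schedules and all $m_{i,p}$.

Partition $A=(A_{jk})_{j,k=1}^q$ with square diagonal blocks, and write

$$M=\mathrm{diag}(A_{11},\dots,A_{qq})=D-L-U,\qquad N=M-A,$$

with $L$ strictly lower and $U$ strictly upper triangular. A two-level multisplitting is called *conforming* if

1. $E_i=\mathrm{diag}(e_{i1}I,\dots,e_{iq}I)$, and
2. whenever $e_{ij}>0$, the $j$-th block rows of $D_i,L_i,U_i$ are those of $D,L,U$.

Thus a processor may own several blocks, and a block may be shared by several processors. In the experiments of [1] the blocks are the grid lines.

Define

$$F=\omega^{-1}(D-rL),\quad G=F-M,\quad \mathcal L=F^{-1}G,\quad \Gamma(x,y)=\mathcal Lx+F^{-1}Ny,$$

and let $T_0=I$, $T_{m+1}x=\Gamma(T_mx,x)$. For a conforming multisplitting, the blocks of $\varepsilon^p=x^p-A^{-1}b$ satisfy

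$$\varepsilon_j^{p+1}=\sum_{i\in J(p)}e_{ij}\big(T_{m_{i,p}}\varepsilon^{s_i(p)}\big)_j+\sum_{i\notin J(p)}e_{ij}\varepsilon_j^p.\tag{2.1}$$

Diagonal scalings of the rows and columns of $A$ do not affect total convergence, so we assume from now on that $D=I$.

## 3. Concepts and Lemmas

The first lemma is a form of the standard block maximum norm argument (see [1], [4] and [10]).

**Lemma 1.** *Let $\|x\|=\max_j\|x_j\|_j$, where $\|\cdot\|_j$ is a norm on the $j$-th block. Suppose that $\|\Gamma(x,y)\|\le\theta\max\{\|x\|,\|y\|\}$ for all $x,y$, with $\theta<1$. Then the method is totally convergent for every conforming multisplitting.*

*Proof.* By induction $\|T_m\|\le\theta$ for $m\ge1$, so (2.1) gives $\|\varepsilon^p\|\le\|\varepsilon^0\|$. Take any $\Delta>\limsup\|\varepsilon^p\|$, and put $\eta_{j,p}=\sum_{i\in J(p)}e_{ij}\in[0,1]$. For all large $p$,

$$\|\varepsilon_j^{p+1}\|_j-\theta\Delta\le(1-\eta_{j,p})(\|\varepsilon_j^p\|_j-\theta\Delta).$$

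Since $\sum_p\eta_{j,p}=\infty$, we get $\limsup\|\varepsilon^p\|\le\theta\Delta$. Hence the upper limit is zero. ∎

The second lemma adapts the small gain argument of control theory [11].

**Lemma 2.** *The hypothesis of Lemma 1 holds for some norms if there are positive vectors $v,g$ with*

$$\sum_{k\ge0}|\mathcal L^kF^{-1}|\,g\le v,\qquad |N|v<g.$$

*Proof.* The set $\Omega=\{\sum_k\mathcal L^kF^{-1}f^k:|f^k|\le g\}$ is compact, convex and symmetric, and contains a neighbourhood of 0. As $\mathcal L$ and $F$ are block diagonal, it is a product over the blocks. It is therefore the unit ball of a norm of the required form.

If $x,y\in\Omega$, then $|y|\le v$. Hence $\Gamma(x,y)+F^{-1}f\in\Omega$ whenever $|f|\le g-|N|v$. So the compact set $\Gamma(\Omega,\Omega)$ lies in the interior of $\Omega$. ∎

For $0<\omega<2$ we write

$$a=1/\omega,\qquad c=1-a,\qquad w=a-c=2/\omega-1,$$

so that $4ac=1-w^2$. For $0<\sigma<1$, define $\phi=\phi(\sigma,\omega)$ and $t$ by

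$$(\phi,t)=\begin{cases}\Big(1-\sigma,\ \dfrac{\sigma/2-c}{a-\sigma/2}\Big),& w^2\ge1-\sigma,\\[2mm] \Big(w\sqrt{1-\dfrac{\sigma^2}{1-w^2}},\ \dfrac ca\Big),& w^2\le1-\sigma.\end{cases}\tag{3.1}$$

In both cases $\phi>0$ and $0<t<1$. In the first case this uses $c\le\sigma/(4a)<\sigma/2$.

The next lemma is the main estimate for symmetric blocks. We write $\|x\|_M=\|M^{1/2}x\|_2$, and $\succeq$ denotes the semidefinite order.

**Lemma 3.** *Let $L$ be any complex square matrix with $2\|L\|_2\le\sigma<1$. Put $M=I-L-L^*$, $F=aI-L$ and $G=L^*-cI$. If $Fz=Gx+f$, then*

$$\|z\|_M^2\le t\|x\|_M^2+(1-t)\phi^{-2}\|f\|_M^2.\tag{3.2}$$

*Proof.* It suffices to show that

$$FM^{-1}F^*\succeq\frac1t\,GM^{-1}G^*+\frac{\phi^2}{1-t}\,M^{-1}.\tag{3.3}$$

Indeed, (3.3) says that

$$M^{1/2}F^{-1}\big[\,t^{-1/2}GM^{-1/2},\ \ \phi(1-t)^{-1/2}M^{-1/2}\,\big]$$

is a contraction, and this matrix maps $(t^{1/2}M^{1/2}x,\ (1-t)^{1/2}\phi^{-1}M^{1/2}f)$ to $M^{1/2}z$.

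*Part I. The scalar case $L=\ell$, $|\ell|=\sigma/2$.* Here (3.3) reads $\Psi\ge\phi^2/(1-t)$, where

$$\Psi=|a-\ell|^2-\frac{|\ell-c|^2}{t}=a^2+\frac{\sigma^2}4-\frac{c^2+\sigma^2/4}{t}-2\Big(a-\frac ct\Big)\mathrm{Re}\,\ell .$$

In the first case of (3.1), $at-c=(\sigma/2-2ac)/(a-\sigma/2)\ge0$. So $\Psi$ is least at $\ell=\sigma/2$, where it equals $(a-\sigma/2)(1-\sigma)=\phi^2/(1-t)$.

In the second case $\Psi=w(a-\sigma^2/(4c))$ is constant and $1-t=w/a$. Hence $\Psi=\phi^2/(1-t)$.

*Part II. The general case.* The identity behind the Ostrowski–Reich theorem is

$$FM^{-1}F^*-GM^{-1}G^*=M+G+G^*=wI.$$

By this identity and a Schur complement, (3.3) is equivalent to

$$\Lambda(L):=\begin{pmatrix}wI&G&\phi I\\ G^*&\frac t{1-t}M&0\\ \phi I&0&(1-t)M\end{pmatrix}\succeq0 .$$

Every block of $\Lambda(L)$ is affine in $L$ and $L^*$. The contraction $C=2L/\sigma$ has the unitary dilation of Halmos [12],

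$$V=\begin{pmatrix}C&(I-CC^*)^{1/2}\\ (I-C^*C)^{1/2}&-C^*\end{pmatrix},$$

and $\Lambda(L)$ is a principal submatrix of $\Lambda(\sigma V/2)$. Diagonalizing $V$ shows that $\Lambda(\sigma V/2)$ is unitarily similar to a direct sum of matrices $\Lambda(\ell)$ with $|\ell|=\sigma/2$. These are positive semidefinite by Part I. ∎

## 4. Convergence Analysis

### 4.1 Symmetric block case

For $\sigma,\nu>0$ with $\sigma+\nu<1$, let

$$\omega^*(\sigma,\nu)=\frac{4}{2+\sqrt{(1+\nu)^2-\sigma^2}-\sqrt{(1-\nu)^2-\sigma^2}}.\tag{4.1}$$

**Theorem 4.1.** *Let $A$ have unit diagonal and symmetric diagonal blocks. Suppose that $\sigma,\nu>0$, $\sigma+\nu<1$, and*

$$2\|L\|_2\le\sigma,\qquad \rho(Q)\le\nu,\quad\text{where } Q=\big(\|A_{jj}^{1/2}N_{jk}A_{kk}^{-1/2}\|_2\big)_{j,k=1}^q.$$

*Then, for every conforming multisplitting, the ANMM-SOR method is totally convergent provided $0<\omega<\omega^*(\sigma,\nu)$. This range contains $0<\omega\le2/(1+\sqrt{1-\sigma})$.*

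*Proof.* As $s=w^2$ increases from 0 to $1-\sigma$, the function $\phi^2=s-\sigma^2s/(1-s)$ increases strictly from 0 to $(1-\sigma)^2$. It takes the value $\nu^2$ at the smaller root of

$$s^2-(1-\sigma^2+\nu^2)s+\nu^2=0.$$

If $w_-<w_+$ are the positive square roots of the two roots, then $(w_+\pm w_-)^2=(1\pm\nu)^2-\sigma^2$. Thus $\omega^*=2/(1+w_-)>2/(1+\sqrt{1-\sigma})$, and

$$\mathrm{sign}\big(\phi(\sigma,\omega)-\nu\big)=\mathrm{sign}\big(\omega^*(\sigma,\nu)-\omega\big).\tag{4.2}$$

Now let $\omega<\omega^*$. Choose $\nu'\in(\nu,\phi)$ and a positive $v\in R^q$ with $Qv\le\nu'v$. Put $\|x_j\|_j=\|x_j\|_{A_{jj}}/v_j$. Then $\|Ny\|\le\nu'\|y\|$, and Lemma 3, applied to each block, gives

$$\|\Gamma(x,y)\|^2\le t\|x\|^2+(1-t)(\nu'/\phi)^2\|y\|^2.$$

Lemma 1 therefore applies with

$$\theta^2=1-(1-t)\big(1-(\nu'/\phi)^2\big)<1.\tag{4.3}$$

This proves the theorem. ∎

The threshold (4.1) tends to the Chazan–Miranker value $2/(1+\nu)$ as $\sigma\to0$, and to the Ostrowski–Reich value 2 as $\nu\to0$.

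The estimate (4.3) also retains the square root gain typical of SOR. At both $\omega=1$ and $\omega=2/(1+\sqrt{1-\sigma})$ we have $\phi=1-\sigma$. The factor $1-t$ is of order $1-\sigma$ at the first value, but of order $\sqrt{1-\sigma}$ at the second.

### 4.2 H-matrix case

In this subsection $j,k$ index individual unknowns, and $B=L+U+N=(b_{jk})$. Call $\{j,k\}$ an *edge* if $j$ and $k$ belong to the same block and $b_{jk}b_{kj}>0$. Define

$$\tau=\min_j\sum_{k:\ \{j,k\}\text{ is an edge}}b_{jk}b_{kj}.$$

Since $|B|^2\ge\tau I$, an H-matrix has $\tau\le\rho^2<1$.

**Theorem 4.2.** *Let $A$ be an H-matrix. Then, for every conforming multisplitting, the ANMM-AOR method is totally convergent provided*

$$0\le r\le\omega,\qquad 0<\omega<2,\qquad \omega\Big(1+\rho-\frac{r\tau}2\Big)<2.\tag{4.4}$$

*In particular, whatever the value of $\rho<1$, the ANMM-SOR method is totally convergent for*

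$$0<\omega\le\frac2{1+\sqrt{1-\tau}}.\tag{4.5}$$

*Proof.* Condition (4.5) gives $\omega(2-\omega\tau/2)\le2$, and hence (4.4) with $r=\omega$. So assume (4.4). Then

$$\delta:=\min\{\omega,\ 2-\omega+r\omega\tau/2\}>\omega\rho,$$

and there is $v>0$ with $\omega|B|v<\delta v$. In particular,

$$|b_{jk}|v_k<v_j\quad\text{for all }j,k.\tag{4.6}$$

For a formal matrix power series $P=\sum_lP_lu^l$, write $[P]=\sum_l|P_l|$. This operation is subadditive and submultiplicative. Let

$$X=(1-\omega)uI+(r+(\omega-r)u)L+\omega uU.$$

Then $I-X=\omega(F-uG)$, and

$$Z:=(I-X)^{-1}=\omega^{-1}\sum_{l\ge0}u^l\mathcal L^lF^{-1}.$$

We shall find $h>\omega|N|v$ with $[Z]h\le v$. Lemma 2 with $g=h/\omega$ then completes the proof. The idea is to distribute the diagonal of $X$, which is negative for $\omega>1$, among the edges before taking absolute values.

*Part I. A single edge.* For an edge $e=\{j,k\}$ with $j<k$, put $\lambda=rb_{kj}$, $\mu=\omega b_{jk}$ and $\kappa=\kappa_e=\lambda\mu/4$. By (4.6), $0\le\kappa<1$. Define matrices that vanish outside rows and columns $j,k$ by

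$$X_e=\begin{pmatrix}-\kappa u&\mu u\\ \lambda&-\kappa u\end{pmatrix},\qquad \hat X_e=\begin{pmatrix}-\kappa&|\mu|\\ |\lambda|&-\kappa\end{pmatrix}.$$

Because $(1+\kappa u)^2-\lambda\mu u=(1-\kappa u)^2$, the nonzero part of $Y_e=(I-X_e)^{-1}-I$ is

$$\frac1{(1-\kappa u)^2}\begin{pmatrix}1+\kappa u&\mu u\\ \lambda&1+\kappa u\end{pmatrix}-I.$$

Its diagonal entries have nonnegative coefficients, and each off-diagonal entry has coefficients of one sign. Hence

$$[Y_e]=(I-\hat X_e)^{-1}-I.\tag{4.7}$$

The components $j,k$ of $v^e:=\hat X_ev$ are $|\mu|(v_k-|\lambda|v_j/4)$ and $|\lambda|(v_j-|\mu|v_k/4)$. So $v^e\ge0$ by (4.6).

*Part II. The remainder.* Let $R=X-\sum_eX_e$ and $d_j=\sum_{e\ni j}\kappa_e\ge r\omega\tau/4$. Since $0\le r\le\omega$, the off-diagonal part of $I-[R]-\sum_e\hat X_e$ is $-\omega(|L|+|U|)$. Its $j$-th diagonal entry is

$$1-|1-\omega+d_j|+d_j=\min\{\omega,\ 2-\omega+2d_j\}\ge\delta.$$

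Consequently,

$$h:=v-[R]v-\sum_ev^e\ \ge\ \delta v-\omega(|L|+|U|)v\ >\ \omega|N|v.$$

*Part III. Summation.* Let $\beta$ range over 0 and the edges. Put $v^0=h+[R]v$, $Z_0=I+RZ$ and $Z_e=X_eZ$. Then $\sum_\beta v^\beta=v$ and $\sum_\beta Z_\beta=Z$. From $Y_e(I-X_e)=X_e$ and (4.7) we obtain

$$Z_0=I+R\sum_\beta Z_\beta,\qquad Z_e=Y_e\sum_{\beta\ne e}Z_\beta,\tag{4.8}$$

$$v^0=h+[R]\sum_\beta v^\beta,\qquad v^e=[Y_e]\sum_{\beta\ne e}v^\beta.\tag{4.9}$$

Regrouping by edges in this way is familiar from the Ihara–Bass formula [14].

Apply successive substitution to (4.8), starting from zero, and call the iterates $Z_\beta^{(l)}$. As all $v^\beta\ge0$, induction with (4.9) gives $[Z_\beta^{(l)}]h\le v^\beta$.

The difference $Z_\beta-Z_\beta^{(l)}$ is a sum of products, each beginning with $l$ factors taken from $R$ and the $Y_e$. The constant terms of these factors are strictly lower triangular, so any product of $n$ of them is divisible by $u$. Each coefficient of $Z_\beta^{(l)}$ therefore equals that of $Z_\beta$ for large $l$. Thus $[Z_\beta]h\le v^\beta$, and summing over $\beta$ gives $[Z]h\le v$. ∎

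Theorem 4.2 assumes neither symmetry nor a consistent ordering. For $\tau=0$, its condition reduces to (1.2).

## 5. Divergence Analysis

Consider the ANMM-SOR method for

$$A(M_0,\nu)=\begin{pmatrix}M_0&-\nu I\\ -\nu I&M_0\end{pmatrix},\qquad M_0=I-L_0-L_0^T,\quad\nu>0,$$

where $L_0$ is strictly lower triangular. We use two processors with one block each, and $m_{i,p}\equiv1$. Put $F_0=aI-L_0$ and $G_0=L_0^T-cI$. We say that the method *can diverge* if its iterates are unbounded for some starting vector and some schedule with bounded delays $p-s_i(p)$.

**Lemma 4.** *Let $\chi=\pm\nu$, and let $y^0$ lie in the range of $F_0^{-1}(G_0+\chi I)$. Suppose that, for a fixed $d$ and indices $k',k''$ depending on $k$, an unbounded sequence satisfies*

$$F_0y^{k+1}=G_0y^{k'}+\chi y^{k''},\qquad \max\{0,k-d\}\le k',k''\le k.\tag{5.1}$$

*Then the method can diverge.*

*Proof.* The vectors $z^k=(y^k,(\chi/\nu)y^k)$ satisfy $z^{k+1}=\Gamma(z^{k'},z^{k''})$. Take $J(p)=\{1,2\}$, and choose $\varepsilon^0$ so that $\varepsilon^1=T_1\varepsilon^0=z^0$.

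Suppose that $\varepsilon^{3l+1}=z^l$ for $l\le k$. A processor reproduces an earlier result by reading the same iterate again. We can therefore arrange

$$\varepsilon^{3k+2}=(z_1^{k'},z_2^{k''}),\qquad \varepsilon^{3k+3}=(z_1^{k''},z_2^{k'}).$$

In the next step, let processor 1 read the first of these vectors and processor 2 the second. This gives $\varepsilon^{3k+4}=z^{k+1}$. No delay exceeds $3d+3$. ∎

This construction uses nonmonotone $s_i(p)$, as the model of [1] permits. The recurrence in the next proof, however, simply describes two processors whose messages arrive with a constant lag.

Recall that $M_0$ is *consistently ordered* if the eigenvalues of $\xi^{-1}L_0+\xi L_0^T$ do not depend on $\xi\ne0$. Tridiagonal matrices have this property [13].

**Theorem 5.1.** *Let $M_0$ be consistently ordered, with $\mu=\rho(L_0+L_0^T)>0$ and $\mu+\nu<1$. If $\omega^*(\mu,\nu)<\omega<2$, then the method can diverge. Consequently, for no admissible pair $(\sigma,\nu)$ can $\omega^*(\sigma,\nu)$ be increased in Theorem 4.1.*

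*Proof.* By (4.2), $w^2<1-\mu$ and $0<\phi(\mu,\omega)<\nu$. The polynomial $f(\xi)=a-\mu\xi+c\xi^2$ satisfies

$$|f(e^{\mathrm i\psi})|^2=(\cos\psi-\mu)^2+w^2\sin^2\psi,$$

which equals $\phi(\mu,\omega)^2$ at $\cos\psi=\mu/(1-w^2)$. Hence some root of unity $\xi_0$ has $0<|f(\xi_0)|<\nu$.

Let $l=2d+2$ tend to infinity through multiples of the order of $\xi_0$, and put $\xi=\xi_0e^{s/l}$. Then $f(\xi)+\nu\xi^l$ tends to $f(\xi_0)+\nu e^s$, locally uniformly in $s$. The limit has a zero with $\mathrm{Re}\,s<0$. By Hurwitz's theorem, there are $d$ and $\xi$ with $0<|\xi|<1$ and $f(\xi)+\nu\xi^{2d+2}=0$.

By consistent ordering, $f(\xi)$ is an eigenvalue of $F_0-\xi^2G_0$. So

$$P(u)=F_0-uG_0+\nu u^{d+1}I$$

is singular at $u=\xi^2$.

In (5.1), take $\chi=-\nu$, $k'=k$ and $k''=\max\{0,k-d\}$. Every $y^0$ is admissible, because $G_0-\nu I$ is triangular with diagonal entries $-c-\nu<0$. Summing the recurrence gives

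$$P(u)\sum_{k\ge0}(y^k-y^0)u^k=-\frac u{1-u}(M_0+\nu I)y^0.$$

If $\{y^k\}$ were bounded for every $y^0$, then $P(u)$ would be surjective for $0<|u|<1$. This is a contradiction, and Lemma 4 applies.

Finally, take $M_0=\mathrm{tridiag}(-\sigma/2,1,-\sigma/2)$ of order $n_0$. Then $A(M_0,\nu)$ satisfies the hypotheses of Theorem 4.1, and $\mu=\sigma\cos(\pi/(n_0+1))\to\sigma$. The last assertion follows from the continuity of $\omega^*$. ∎

For blocks of order two, varying lags can cause divergence at smaller values of $\omega$.

**Theorem 5.2.** *Let $0<\sigma<1$ and $2/(1+\sqrt{1-\sigma^2})<\omega<2$, and let $M_0=\begin{pmatrix}1&-\mu\\-\mu&1\end{pmatrix}$. Then the method can diverge for all $(\mu,\nu)$ with $\mu+\nu<1$ that are sufficiently close to $(\sigma,1-\sigma)$. Consequently, for each $\tau\in(0,1)$, (4.5) is the best bound independent of $\rho$.*

*Proof.* Put $\mathcal L_0=F_0^{-1}G_0$, $K=\nu F_0^{-1}$ and $T=\mathcal L_0+K$. The eigenvalues of $T$ are the squares of the roots of $as^2-\mu s+c-\nu$. Since $|c-\nu|<a$ and $a+c=1$, both roots lie in the open unit disc when $\mu+\nu<1$. When $\mu+\nu=1$, they are 1 and $(c-\nu)/a$.

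*Part I. The limiting case $(\mu,\nu)=(\sigma,1-\sigma)$.* Here $T\mathbf 1=\mathbf 1$ for $\mathbf 1=(1,1)^T$, and $T^l\to\mathbf 1\eta^T$ for some $\eta$ with $\eta^T\mathbf 1=1$.

The eigenvalues of $\mathcal L_0$ are the squares of the roots of $as^2-\sigma s+c$. Since $\sigma^2<4ac$, they have the form $(\omega-1)e^{\pm\mathrm i\psi}$ with $0<\psi<\pi$. The numbers

$$\gamma_k=\eta^T\mathcal L_0^kK\mathbf 1=\text{const}\cdot(\omega-1)^k\cos(k\psi+\psi_0)$$

have sum 1, so they are not all zero. Hence $\gamma_k<0$ for some $k$. For this $k$, let

$$W=\mathcal L_0^{k+1}+\sum_{j<k}\mathcal L_0^jK.$$

Then $W\mathbf 1=\mathbf 1-\mathcal L_0^kK\mathbf 1$, so $\rho(T^lW)\to\eta^TW\mathbf 1=1-\gamma_k>1$. Fix $l\ge1$ with $\rho(T^lW)>1$.

*Part II. Nearby parameters.* With $k$ and $l$ fixed, this inequality persists near $(\sigma,1-\sigma)$. If also $\mu+\nu<1$, then $T^h\to0$ as $h\to\infty$. So

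$$X=T^l(W+\mathcal L_0^kKT^h)$$

has $\rho(X)>1$ for some $h$.

From a vector $y$ we reach $Xy$ by steps of the form (5.1) with $\chi=\nu$, as follows:

1. Compute $T^hy$.
2. Form $\mathcal L_0y+KT^hy$.
3. Apply $z\mapsto\mathcal L_0z+Ky$ to the result $k$ times.
4. Apply $T$ another $l$ times.

Repeat this cycle indefinitely. Some vector in the range of $X$, and hence of $T$, has an unbounded orbit under $X$. So Lemma 4 applies.

The last assertion follows by taking $\mu=\sigma$, since then $\tau=\sigma^2$ and $\rho=\sigma+\nu<1$. ∎

## 6. The Model Problem

The test matrix of [1] is

$$A=\mathrm{BlockTridiag}(-I,\widetilde B,-I),\qquad \widetilde B=\mathrm{tridiag}(-1,4,-1),$$

with $\tilde n$ blocks of order $\tilde n$, one for each grid line.

**Theorem 6.1.** *Let $0<\omega<2$. The ANMM-SOR method is totally convergent for every $\tilde n\ge2$ and every multisplitting conforming to the grid lines if and only if*

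a) *$\omega\le4-2\sqrt2\approx1.1716$, when each line is ordered naturally;*

b) *$\omega\le8-4\sqrt3\approx1.0718$, when in each line the odd-numbered points precede the even-numbered ones.*

*Above these thresholds the method can diverge for all sufficiently large $\tilde n$, with $m_{i,p}\equiv1$ and two processors owning alternate lines.*

*Proof.* After division by 4, $A=I\otimes M_0-C\otimes I$. Here $C=\frac14\mathrm{tridiag}(1,0,1)$, and $M_0$ is $I-C$ in the chosen ordering. Put

$$\mu=\rho(C)=\tfrac12\cos\frac\pi{\tilde n+1}.$$

Write the Perron vector of $C$ as $z'+z''$, with $z'$ supported on the odd indices and $z''$ on the even ones. Then $Cz'=\mu z''$ and $Cz''=\mu z'$. When two processors own alternate lines, errors of the form $z'\otimes x_1+z''\otimes x_2$ therefore evolve exactly as for $A(M_0,\mu)$.

a) Here $2\|L\|_2=1/2$ and $Q=C$. Theorem 4.1 gives total convergence for $\omega\le2/(1+\sqrt{1/2})=4-2\sqrt2$. Conversely, $\omega^*(\mu,\mu)\to4-2\sqrt2$ as $\tilde n\to\infty$, so Theorem 5.1 applies to any larger $\omega$.

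b) Now $L_0=\begin{pmatrix}0&0\\ C_0&0\end{pmatrix}$ with $\|C_0\|_2=\mu$. Change bases on the odd and the even points of every line according to the singular value decomposition of $C_0$. This commutes with the weights and splits (2.1) into independent recursions of the same form. Their diagonal blocks are $\begin{pmatrix}1&-\mu'\\-\mu'&1\end{pmatrix}$, where $\mu'\le\mu$ is a singular value. For odd $\tilde n$ there is also a recursion with blocks of order one, for which we put $\mu'=0$.

Each recursion has $\tau=\mu'^2$ and $\rho=\mu'+\mu$. The function $\mu'-\omega\mu'^2/2$ increases on $[0,1/2]$, so for $\omega\le8-4\sqrt3$,

$$\omega\big(1+\mu+\mu'-\omega\mu'^2/2\big)<\omega(2-\omega/8)\le2.$$

Theorem 4.2 gives total convergence. For larger $\omega$, apply Theorem 5.2 with $\sigma=1/2$ to the recursion with $\mu'=\mu$. ∎

For $\tilde n=80$ and the natural ordering, as in [1], Theorem 4.1 raises the guaranteed bound from about $1.0004$ to $\omega^*(1/2,\mu)\approx1.1784$. Theorem 5.1 gives a divergent schedule above $\omega^*(\mu,\mu)\approx1.1812$.

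The convergence statement covers the four overlapping strips used in [1], whereas the divergent schedules use alternate lines and one inner sweep. We have not determined the thresholds for a prescribed assignment of strips, or for a prescribed larger number of inner sweeps. They may be higher, which would be consistent with the convergent runs at $\omega\ge1.2$ reported in [1].
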